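# The Least Favorable Alternative for the Mutual Information Test: Exact and Dimension-Free β-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score of Brenner and Sontag rewards a missing edge according to a β-value, the probability that one fixed dependent table produces a sample that looks independent. We ask which table of mutual information at least $\eta$ is *most* likely to produce such a sample. For every sample size and all alphabet sizes, the probability of an exactly independent sample is maximized by the diagonal table carrying the extremal distribution of Fano's inequality. For large $N$ the same table is exactly least favorable at all thresholds up to $\kappa\log N/N$, $\kappa<1$, and it gives the exact minimax Type II error of independence testing. The main tool is a new lower tail inequality for empirical mutual information, derived from van der Waerden's permanent bound. We also prove that for tables with odds ratios below $e^4$, Sanov's bound on the β-value holds with a constant prefactor independent of the size of the table. Along the way we prove the conjecture of Brenner and Sontag on the I-projection and find its exact range.

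# 1. Introduction

A Bayesian network records conditional independences through its missing edges, so learning its structure means deciding many times whether two variables are independent. The simplest case has two variables $X_A,X_B$, taking $k$ and $l$ values. Their joint distribution is a $k\times l$ table $p$, with mutual information $\tau(p)$. From a sample $\omega_N$ of size $N$ one computes the empirical mutual information $\hat\tau$, and omits the edge if $\hat\tau\le\gamma$. When $p$ is dependent, the probability of wrongly omitting the edge is the **β-value**

$$\beta_N^p(\gamma)=\Pr_{\omega_N\sim p}\{\hat\tau\le\gamma\}.$$

Brenner and Sontag [BS13, BS15] add to the BIC score a "sparsity boost" $-\log\beta_N^{p^\eta}(\hat\tau)$ for each missing edge. Here $p^\eta$ is the $2\times2$ table with uniform marginals, positive correlation and mutual information $\eta$.

## 1.1 The composite β-value

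The table $p^\eta$ stands in for the whole alternative $\mathcal P_\eta=\{p:\tau(p)\ge\eta\}$. The error probability that accounts for all of $\mathcal P_\eta$ is the **composite β-value**

$$\bar\beta_N^{\,\eta}(\gamma)=\max_{p\in\mathcal P_\eta}\beta_N^p(\gamma).$$

In [BS15, §4.2], working with all of $\mathcal P_\eta$ is set aside as probably too expensive. Neither $\mathcal P_\eta$ nor the acceptance region $A_\gamma=\{q:\tau(q)\le\gamma\}$ is convex, and even $\beta_N^{p^\eta}$ is tabulated there by Monte Carlo integration. We ask:

> *Which table in $\mathcal P_\eta$ is most likely to pass for independent, and how likely is it to do so?*

The most important thresholds are those of order $1/N$, since this is the size of $\hat\tau$ when the edge is really absent.

## 1.2 Description of main results

Let $2\le k\le l$ and $0<\eta<\log k$. Choose $a\in(0,1-1/k)$ so that the vector $(1-a,\frac a{k-1},\dots,\frac a{k-1})$ has entropy $\eta$. Theorem 1 says that, for **every** $N$,

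$$\bar\beta_N^{\,\eta}(0)=(1-a)^N+(k-1)\Big(\frac a{k-1}\Big)^N, \tag{1}$$

and it identifies all maximizing tables. When $\eta\le0.6$ it also gives

$$(1-a)^N\le\bar\beta_N^{\,\eta}(\gamma)\le 2e^{N\gamma}(1-a)^N$$

for all $N,k,l,\gamma$.

Theorem 2 says that for large $N$ the value (1) remains exact up to $\gamma=\kappa\log N/N$, for any $\kappa<1$. Moreover, the smallest worst-case Type II error of any level-$\alpha$ test is exactly $1-\alpha$ times (1). Theorem 3 finds the exponent at fixed positive thresholds, to first order as $\eta\to0$.

The table $p^\eta$ turns out to be far from least favorable. For small $\eta$ its exponent at $\gamma=0$ is about $\eta$, while the composite exponent is about $\eta/\log(k/\eta)$. For binary variables and the value $\eta=0.01$ used in [BS15], the two exponents are $0.0101$ and $0.00131$. With $N=1000$, an edge of that strength can give an exactly independent sample with probability $0.27$.

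Theorem 4 concerns a single table whose odds ratios are below $e^4$. Its I-projection onto $A_\gamma$ is unique, and the factor $(N+1)^{kl}$ in Sanov's bound can be replaced by a constant depending only on the largest odds ratio. This settles Conjecture 1 of [BS15].

**Relation to results in the literature.** Error exponents for a single known table were found in [TH18, LP18]. For the alternative $\mathcal P_\eta$, the sample complexity is known up to logarithmic factors [BGPTV23, SST25]. We know of no earlier determination of the least favorable table, of the minimax error, or of its exponent. Section 4.1 gives details and the sources of our tools.

# 2. Finite Sample Behavior of the Composite β-value

## 2.1 Notation and Preliminaries

Logarithms are natural. We write $H(\cdot)$ for entropy, $H(q\|p)$ for Kullback–Leibler divergence, $p_A=(p_{i+})$ and $p_B=(p_{+j})$ for the marginals, and $\mathcal P_0$ for the set of product tables. We often use Gibbs' variational principle

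$$\log\mathbb E_pe^F=\max_q\,\big[\mathbb E_qF-H(q\|p)\big]. \tag{2}$$

A sample is a pair $\omega_N=(x,y)\in[k]^N\times[l]^N$. It has cell counts $T_{ij}$, row totals $r_i$ and column totals $c_j$, and

$$N\hat\tau=\sum_{i,j}T_{ij}\log\frac{NT_{ij}}{r_ic_j}.$$

For a $k\times l$ matrix $w$ we put $w(x,y)=\prod_{n=1}^Nw_{x_ny_n}$.

**Definition 1.** Let $w$ be a nonnegative $k\times l$ matrix and let $M=(\sqrt{w_{ij}})$. The **spectrum** $\lambda(w)=(\lambda_1\ge\dots\ge\lambda_k)$ is the list of eigenvalues of $MM^{\mathsf T}$.

The spectrum of a probability table is a probability vector. Let $h_N(\lambda)$ be the sum of all monomials of degree $N$ in $\lambda_1,\dots,\lambda_k$. We use the bound $h_N(\lambda)\le(N+1)^k\lambda_1^N$ and the classical identity

$$h_N(\lambda)=\frac1{N!}\sum_{\pi\in S_N}\ \prod_{\text{cycles }Z\text{ of }\pi}\ \sum_i\lambda_i^{|Z|}. \tag{3}$$

For $0\le a\le1-1/k$ put

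$$f(a)=\Big(1-a,\frac a{k-1},\dots,\frac a{k-1}\Big),\qquad\varphi(a)=H(f(a)),\qquad\Phi_N(a)=\sum_if_i(a)^N .$$

The function $\varphi$ is strictly concave and increases from $0$ to $\log k$. Fano's inequality says that a probability vector of length $k$ with largest entry $1-a$ has entropy at most $\varphi(a)$. Equality holds only for permutations of $f(a)$.

**Definition 2.** Let $a=\varphi^{-1}(\eta)$. A **Fano table** is a table in which $X_A$ is a function of $X_B$ and $p_A$ is a permutation of $f(a)$.

An example is $\operatorname{diag}f(a)$, padded with zero columns. A Fano table has $\tau=\eta$, and its samples satisfy $\hat\tau=H(r/N)$.

## 2.2 Concentration of Mutual Information

The following proposition bounds the lower tail of $\hat\tau$ in terms of the spectrum. We allow unnormalized matrices because Section 2.5 needs them.

**Proposition 1.** *Let $w$ be a nonnegative $k\times l$ matrix with spectrum $\lambda$. For every $N\ge1$,*

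$$\text{(a)}\quad\sum_{x,y}w(x,y)\,e^{-N\hat\tau}\le h_N(\lambda),\qquad\qquad\text{(b)}\quad\sum_{x,y:\ \hat\tau=0}w(x,y)\le\sum_i\lambda_i^N .$$

*Proof.* By continuity we may assume $w>0$. For $\pi\in S_N$ let $y^\pi=(y_{\pi(1)},\dots,y_{\pi(N)})$. Summing first over $x$ gives

$$\sum_{x,y}M(x,y)M(x,y^\pi)=\sum_y\prod_n(M^{\mathsf T}M)_{y_ny_{\pi(n)}}=\prod_{\text{cycles }Z\text{ of }\pi}\ \sum_i\lambda_i^{|Z|}. \tag{4}$$

(a) We claim that every sample satisfies

$$M(x,y)\,e^{-N\hat\tau}\le\frac1{N!}\sum_\pi M(x,y^\pi). \tag{5}$$

The sum on the right is the permanent of the $N\times N$ matrix $Q_{uv}=M_{x_uy_v}$. By Sinkhorn's theorem [Sin64], we can write $Q_{uv}=\xi_uS_{uv}\zeta_v$ with $\xi,\zeta>0$ and $S$ doubly stochastic. By the theorem of Egorychev and Falikman [Ego81, Fal81], every doubly stochastic $N\times N$ matrix has permanent at least $N!/N^N$. Hence

$$\log\frac{\operatorname{per}Q}{N!}\ge\sum_u\log\xi_u+\sum_v\log\zeta_v-N\log N .$$

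The matrix $D_{uv}=T_{x_uy_v}/(r_{x_u}c_{y_v})$ is also doubly stochastic. In particular $\sum D_{uv}\log(S_{uv}/D_{uv})\le0$, so

$$\sum_u\log\xi_u+\sum_v\log\zeta_v\ \ge\ \sum_{u,v}D_{uv}\log\frac{Q_{uv}}{D_{uv}}=\sum_{i,j}T_{ij}\log\frac{M_{ij}r_ic_j}{T_{ij}}=\log M(x,y)-N\hat\tau+N\log N .$$

This proves (5). Multiply (5) by $M(x,y)$, sum over all samples, and apply (4) and (3).

(b) Fix the totals $r,c$. The samples with these totals form a product set $\mathcal X\times\mathcal Y$. Those with $\hat\tau=0$ have $T_{ij}=r_ic_j/N$, so each has weight $W=\prod w_{ij}^{r_ic_j/N}$. Together they contribute at most $|\mathcal X||\mathcal Y|W$.

Let $(x,y)$ be uniform on $\mathcal X\times\mathcal Y$. Each pair $(x_u,y_v)$ equals $(i,j)$ with probability $r_ic_j/N^2$. So for every $\pi$, the mean of $\log[M(x,y)M(x,y^\pi)]$ is $\log W$. Jensen's inequality gives

$$|\mathcal X||\mathcal Y|\,W\le\sum_{\mathcal X\times\mathcal Y}M(x,y)M(x,y^\pi).$$

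Take $\pi$ to be an $N$-cycle, sum over $r,c$, and apply (4). ∎

It remains to relate the spectrum to $\tau(p)$. Two lemmas do this; they are proved in Section 2.7. Put

$$\delta(p)=1-\sum_j\max_ip_{ij}.$$

This is the least error probability in guessing $X_A$ from $X_B$.

**Lemma 1 (Holevo's bound with a remainder).** *A probability table $p$ with spectrum $\lambda$ satisfies*

$$H(\lambda)\ge\tau(p)+\lambda_k\,\delta(p).$$

**Lemma 2.** *Let $0<a<1-1/k$, and let $\lambda$ be a probability vector of length $k$ with $H(\lambda)\ge\varphi(a)$. Then*

$$\max_i\lambda_i\le1-a,\qquad\sum_i\lambda_i^N\le\Phi_N(a)\quad(N\ge1).$$

*For $N\ge2$, equality in the second bound forces $\lambda$ to be a permutation of $f(a)$.*

## 2.3 Statement of the Finite Sample Results

Throughout, $2\le k\le l$ and $0<\eta<\log k$. We put $a=\varphi^{-1}(\eta)$, $f=f(a)$, and

$$\Gamma_\eta=-\log(1-a),\qquad C_\eta=(1-f_2/f_1)^{-(k-1)} .$$

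If $a<1/2$, Bernoulli's inequality gives $C_\eta\le(1-a)/(1-2a)$. If $\eta\le0.6$ then $a<1/3$, so $C_\eta\le2$ for every $k$.

**Theorem 1.** *Let $N\ge1$.*

*(a) We have $\bar\beta_N^{\,\eta}(0)=\Phi_N(a)$. For $N\ge2$ the maximizing tables are exactly the Fano tables.*

*(b) Every $p\in\mathcal P_\eta$ satisfies $\mathbb E_pe^{-N\hat\tau}\le C_\eta e^{-N\Gamma_\eta}$. Consequently, for all $\gamma\ge0$,*

$$e^{-N\Gamma_\eta}\le\bar\beta_N^{\,\eta}(\gamma)\le C_\eta\,e^{-N(\Gamma_\eta-\gamma)} .$$

A possibly randomized test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every table in $\mathcal P_0$.

**Theorem 2.** *Fix $k,l,\eta$ and $\kappa,\alpha\in(0,1)$. The following hold for all sufficiently large $N$.*

*(a) We have $\bar\beta_N^{\,\eta}(\gamma)=\Phi_N(a)$ whenever $0\le\gamma\le\kappa\log N/N$.*

*(b) The minimum, over all tests of level $\alpha$, of the largest Type II error on $\mathcal P_\eta$ equals $(1-\alpha)\Phi_N(a)$.*

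For two binary variables, BIC is the test with $\kappa=\frac12$. So for large $N$, its worst-case probability of missing an edge of strength at least $\eta$ is exactly $(1-a)^N+a^N$.

The range in (a) is essentially optimal. At $\gamma=(1+\log N)/N$ the test also accepts the samples from $\operatorname{diag}f$ that have one observation outside the first row. These have probability $Na(1-a)^{N-1}$.

**Theorem 3.** *Fix $u\in[0,1)$. The lower and upper limits of $-N^{-1}\log\bar\beta_N^{\,\eta}(u\eta)$ as $N\to\infty$ are both*

$$\big(1-u+u\log u+o(1)\big)\,\frac{\eta}{\log(k/\eta)}\qquad\text{as }\eta\to0^+,$$

*uniformly in $k$ and $l$.*

Theorem 1 yields a sparsity boost in closed form, for variables with any number of values. Let $\mathscr S$ be a collection of candidate separating sets for $X_A,X_B$ in a larger network. For an assignment $s$ to $S\in\mathscr S$, let $N_s$ be the number of observations with $S=s$, and let $\hat\tau_s$ be the statistic computed from them. Define

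$$\operatorname{boost}(A,B)=\max_{S\in\mathscr S}\ \min_s\ \big[N_s(\Gamma_\eta-\hat\tau_s)-\log C_\eta\big]_+ .$$

**Corollary 1.** *Suppose that every $S\in\mathscr S$ has an assignment $s$ with $\tau(p(A,B\,|\,s))\ge\eta$. Then for every $N$ and $z>0$,*

$$\Pr\{\operatorname{boost}(A,B)\ge z\}\le|\mathscr S|\,e^{-z}.$$

*Suppose instead that $X_A$ and $X_B$ are independent given some $S\in\mathscr S$, each of whose assignments has probability at least $1/m$. Then $\liminf_N\operatorname{boost}(A,B)/N\ge\Gamma_\eta/m$ almost surely.*

*Proof.* For each $S$ take the assignment in the hypothesis and condition on $N_s$. Theorem 1(b), Markov's inequality and the union bound give the first claim. The second follows from the law of large numbers. ∎

## 2.4 Proof in the Case of Arbitrary Sample Size

*Proof of Theorem 1.* Let $p\in\mathcal P_\eta$ have spectrum $\lambda$. Lemma 1 gives $H(\lambda)\ge\eta$. By Proposition 1(b) and Lemma 2,

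$$\beta_N^p(0)\le\sum_i\lambda_i^N\le\Phi_N(a).$$

For a Fano table, $\hat\tau=0$ exactly when $x$ is constant. This event has probability $\Phi_N(a)$.

Conversely, suppose that $N\ge2$ and $\beta_N^p(0)=\Phi_N(a)$. Then $\lambda=f$ by Lemma 2, so $\delta(p)=0$ by Lemma 1. Thus $X_A$ is a function of $X_B$, and $MM^{\mathsf T}=\operatorname{diag}p_A$. Hence $p$ is a Fano table. This proves (a).

By (3), $h_N$ is a polynomial in the power sums with nonnegative coefficients. Proposition 1(a) and Lemma 2 therefore give

$$\mathbb E_pe^{-N\hat\tau}\le h_N(\lambda)\le h_N(f)\le f_1^N\prod_{i\ge2}\ \sum_{n\ge0}(f_i/f_1)^n=C_\eta e^{-N\Gamma_\eta}.$$

The upper bound on $\bar\beta_N^{\,\eta}(\gamma)$ follows from Markov's inequality, and the lower bound from (a). ∎

## 2.5 Proof in the Case of Thresholds Below $\log N/N$

Let $\mathcal C$ be the event that $x$ is constant. Let $\mathcal F$ be the event that $x$ is not constant and $N\hat\tau\le\kappa\log N$.

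**Proposition 2.** *Fix $k,l,\eta$, $\kappa\in(0,1)$ and $\alpha\in[0,1)$. For all large $N$, every $p\in\mathcal P_\eta$ satisfies*

$$(1-\alpha)\Pr\nolimits_p(\mathcal C)+\Pr\nolimits_p(\mathcal F)\le(1-\alpha)\Phi_N(a). \tag{6}$$

*Proof.* Suppose that (6) fails for tables $p=p^{(N)}$ along a sequence $N\to\infty$. All asymptotic notation refers to this sequence. We show that $p$ is close to a Fano table, and that its deviation from one loses more on $\mathcal C$ than it gains on $\mathcal F$.

**Step 1: localization.** The failure of (6) and Proposition 1(a) give

$$(1-\alpha)(1-a)^N\le N^\kappa(N+1)^k\lambda_1^N .$$

So $1-\lambda_1\le a+O(\log N/N)$. By Lemma 1 and Fano's inequality,

$$\eta+\lambda_k\delta\le H(\lambda)\le\varphi(1-\lambda_1)\le\eta+O(\log N/N),$$

where $\delta=\delta(p)$. Every limit point of $\lambda$ has largest entry $1-a$ and entropy $\eta$, so $\lambda\to f$. Since $f_k>0$, we obtain

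$$\delta=O(\log N/N).$$

Choose a largest cell in each column, and call all other cells *stray*. Their total mass is $\delta$. The matrix $MM^{\mathsf T}$ has diagonal $p_A$ and off-diagonal entries $O(\sqrt\delta)$. After reordering the rows we therefore have $p_A\to f$.

Every sample in $\mathcal F$ has an observation in a stray cell. Otherwise $x_n$ would be a function of $y_n$, and then $N\hat\tau=NH(r/N)\ge\log\binom N{r_1,\dots,r_k}\ge\log N$.

**Step 2: the loss on $\mathcal C$.** Let $\Delta=H(X_A|X_B)$ and $\xi=\Delta/(2\varphi'(a))$. We have $\Delta\le H(p_A)-\eta\to0$. Also $\Delta\ge\delta$, because $H(v)\ge1-\max_iv_i$ for every probability vector $v$. By concavity,

$$H(p_A)\ge\eta+\Delta\ge\varphi(a+2\xi).$$

Lemma 2, applied to $p_A$, gives $p_{1+}\le1-a-2\xi$ and $\Pr(\mathcal C)\le\Phi_N(a+\xi)$.

Put $Z=(1-a-\xi)^{N-1}$. Since $\Phi_N'(b)=-N[f_1(b)^{N-1}-f_2(b)^{N-1}]$, for large $N$ we get

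$$\Pr(\mathcal C)\le\Phi_N(a)-\tfrac12N\xi Z .$$

If $\delta=0$, then $\Pr(\mathcal F)=0$ and (6) holds. So $\delta>0$ and $\xi>0$. To reach a contradiction it suffices to prove

$$\Pr(\mathcal F)=o(N\xi Z). \tag{7}$$

**Step 3: four blocks.** Put $\varepsilon=(1-\kappa)/3$. Call column $j$ *heavy* if $p_{1j}\ge N^{\varepsilon-1}$, and *light* otherwise. Divide the table into four blocks, with sample counts named as follows.

| | heavy columns | light columns |
|---|---|---|
| row 1 | $U_{00}$ | $U_{01}$ |
| other rows | $U_{10}$ | $U_{11}$ |

Block 01 has mass at most $lN^{\varepsilon-1}$. Since $\delta=o(N^{\varepsilon-1})$, no cell of block 00 is stray and every cell of block 10 is stray.

Let $\delta'$ be the mass of block 10. Its cells satisfy $p_{ij}/p_{+j}\le\delta N^{1-\varepsilon}\le N^{-\varepsilon/2}$. Hence $\Delta\ge\frac\varepsilon2\delta'\log N$, so $\delta'=o(\xi)$. It follows that

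$$\Pr(\mathcal F,\ U_{11}=0)\le(p_{1+}+\delta')^N-p_{1+}^N\le N\delta'Z=o(N\xi Z).$$

**Step 4: samples in $\mathcal F$ with $U_{11}\ge1$.** Put $J=N-U_{00}$ and

$$\bar U=(U_{10}+U_{11})(U_{01}+U_{11})/N\le J^2/N .$$

Merging rows and columns into the four blocks cannot increase $\hat\tau$. After merging, $N\hat\tau$ is a sum of four nonnegative terms, one of which is $U_{11}\log(U_{11}/\bar U)-U_{11}+\bar U$. If $\bar U\le1$, this term is at least $\log(1/\bar U)-1$. So in all cases $\bar U\ge N^{-\kappa}/e$, and therefore

$$J\ge\tfrac12N^{3\varepsilon/2}.$$

Fix $\vartheta>1$ with $\vartheta f_2<f_1$, and let $K=\max(1,1/(N\delta))$. Form $w$ from $p$ by multiplying every cell outside block 00 by $\vartheta$, and every stray cell by a further factor $K$. The stray cells have total $w$-mass $O(\log N/N)$. The blocks of $(\sqrt{w_{ij}})$ have the following operator norms.

- Block 00 has norm at most $\sqrt{p_{1+}}$, which tends to $\sqrt{f_1}$.
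- Blocks 01 and 10 have norm $O(N^{(\varepsilon-1)/2})$.
- Block 11 has norm at most $\sqrt{\vartheta f_2}+o(1)$, since its rows are orthogonal once the stray cells are removed.

The norm of a block matrix is at most the norm of the matrix of its block norms. For $u>v\ge0$, the matrix $\left(\begin{smallmatrix}u&z\\z&v\end{smallmatrix}\right)$ has norm at most $u+z^2/(u-v)$. Thus

$$\lambda_1(w)\le p_{1+}+O(N^{\varepsilon-1}).$$

Each sample under consideration has a stray observation, so $w(x,y)\ge K\vartheta^Jp(x,y)$. Proposition 1(a), applied to $w$, gives

$$\Pr(\mathcal F,\ U_{11}\ge1)\le N^\kappa K^{-1}\vartheta^{-N^{3\varepsilon/2}/2}(N+1)^k\,p_{1+}^N\,e^{O(N^\varepsilon)}=o(K^{-1}Z).$$

Finally $K^{-1}\le N\delta=O(N\xi)$. Together with Step 3, this proves (7). ∎

*Completion of Proof of Theorem 2.* Part (a) follows from Theorem 1(a) and Proposition 2 with $\alpha=0$.

For (b), note that point masses belong to $\mathcal P_0$. A test of level $\alpha$ must therefore accept a sample of $N$ identical observations with probability at least $1-\alpha$. Its Type II error at $\operatorname{diag}f$ is at least $(1-\alpha)\Phi_N(a)$.

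Now consider the test that rejects with probability $\alpha$ on $\mathcal C$, and otherwise rejects when $N\hat\tau>k(l-1)/\alpha$. We have

$$N\hat\tau\le\sum_{i:\,r_i>0}r_iH(T_{i\cdot}/r_i\,\|\,p_B).$$

Under a product table and conditionally on $x$, each summand has mean at most $l-1$, since Kullback–Leibler divergence is at most $\chi^2$-divergence. By Markov's inequality the test has level $\alpha$. For large $N$ its threshold is below $\kappa\log N$, so (6) bounds its Type II error by $(1-\alpha)\Phi_N(a)$. ∎

## 2.6 Refinement for Fixed Thresholds

*Proof of Theorem 3.* We have $\varphi(a)/a=\log(k/a)+O(1)$ uniformly. Hence $\Gamma_\eta\sim a\sim\eta/\log(k/\eta)$ as $\eta\to0$, and the case $u=0$ follows from Theorem 1. Let $u>0$.

*Upper bound on the exponent.* Put $b=\varphi^{-1}(u\eta)$, so that $b\sim ua$. A sample from $\operatorname{diag}f$ with at most $Nb$ observations outside the first row has $\hat\tau\le u\eta$. This binomial event has exponent

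$$b\log\frac ba+(1-b)\log\frac{1-b}{1-a}\sim(1-u+u\log u)\,a .$$

*Lower bound on the exponent.* By the method of types,

$$\beta_N^p(\gamma)\le(N+1)^{kl}\exp\Big(-N\min_{q\in A_\gamma}H(q\|p)\Big). \tag{8}$$

So let $\tau(p)\ge\eta$, $\tau(q)\le u\eta$ and $H(q\|p)<\infty$. Put

$$\varepsilon=\frac\eta{\log(k/\eta)},\qquad\ell=\log\frac k\varepsilon\sim\log\frac k\eta,\qquad\nu_i=(1-\varepsilon)q_{i+}+\frac\varepsilon k .$$

On the support of $p$ define $g_{ij}=\log\big(p_{ij}/(\nu_ip_{+j})\big)$. Then $g\le\ell$, $\ \mathbb E_pg\ge\eta$ and $\mathbb E_pe^{-g}\le1$. Also

$$\mathbb E_qg\le\sum_{i,j}q_{ij}\log\frac{q_{ij}}{\nu_iq_{+j}}\le\tau(q)-\log(1-\varepsilon)\le(u+o(1))\eta .$$

Let $t=\log(1/u)/\ell$ and

$$G(z)=1-e^{-tz}-Rz-(t-R)(1-e^{-z}),$$

with $R$ chosen so that $G(\ell)=0$. Then $R\sim(1-u)/\ell$, so $0<R<t<1$ for small $\eta$.

The function $G$ has a double zero at $0$, and $G''$ has only one zero. By Rolle's theorem, the zeros of $G$ counted with multiplicity are exactly $0,0,\ell$. Since $G\to+\infty$ at $-\infty$, we get $G\ge0$ on $(-\infty,\ell]$. Taking the expectation of $G(g)$ gives $\mathbb E_pe^{-tg}\le1-R\eta$. By (2),

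$$H(q\|p)\ge-t\,\mathbb E_qg-\log\mathbb E_pe^{-tg}\ge\big(1-u+u\log u+o(1)\big)\frac\eta\ell .\qquad∎$$

## 2.7 Proofs of Technical Lemmas

*Proof of Lemma 1.* Let $t>0$. For every real $k\times l$ matrix $X$, completing the square gives

$$\sum_i\frac{\lambda_i}{\lambda_i+t}=\operatorname{tr}M^{\mathsf T}(MM^{\mathsf T}+t)^{-1}M\ \ge\ 2\langle X,M\rangle-\|M^{\mathsf T}X\|^2-t\|X\|^2, \tag{9}$$

with the Frobenius norm and inner product. Take $X_{ij}=M_{ij}z_{ij}$, where

$$z_{ij}=\frac{p_{ij}}{p_{i+}p_{+j}+tp_{ij}},$$

and $z_{ij}=0$ if $p_{ij}=0$.

The $(j',j)$ entry of $M^{\mathsf T}X$ is the inner product of the vectors $(M_{ij})_i$ and $(M_{ij'}z_{ij})_i$. Apply Lagrange's identity to these vectors and sum over $j,j'$. Writing $e_i$ for the standard basis vectors, we obtain

$$\|M^{\mathsf T}X\|^2=\sum_{i,j}p_{i+}p_{+j}z_{ij}^2-\sum_j\sum_{i<i'}\big\|M^{\mathsf T}(M_{ij}z_{i'j}e_{i'}-M_{i'j}z_{ij}e_i)\big\|^2 .$$

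Since $\|M^{\mathsf T}v\|^2\ge\lambda_k\|v\|^2$, the subtracted sum is at least $\lambda_k\sum_{i,j}(p_{+j}-p_{ij})z_{ij}^2$. So (9) yields

$$\sum_i\frac{\lambda_i}{\lambda_i+t}\ \ge\ \sum_{i,j}p_{ij}z_{ij}+\lambda_k\sum_{i,j}(p_{+j}-p_{ij})z_{ij}^2 .$$

Subtract $1/(1+t)$ from both sides and integrate over $t>0$, using $\int_0^\infty\big(\frac1{v+t}-\frac1{1+t}\big)dt=-\log v$. The left side becomes $H(\lambda)$, and the first sum on the right becomes $\tau(p)$.

For the last sum, $\int_0^\infty z_{ij}^2\,dt=p_{ij}/(p_{i+}p_{+j})\ge p_{ij}/p_{+j}$ on the support of $p$. In each nonzero column,

$$\sum_i(p_{+j}-p_{ij})\frac{p_{ij}}{p_{+j}}\ge p_{+j}-\max_ip_{ij}.$$

Summing over $j$ gives $\delta(p)$. ∎

*Proof of Lemma 2.* Write $f=f(a)$. Fano's inequality gives $\max_i\lambda_i\le f_1$. The case $N=1$ is trivial, so let $N\ge2$. Choose constants $b_0,b_1,b_2$ such that

$$G(v)=v^N-b_0-b_1v-b_2\,v\log v$$

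satisfies $G(f_2)=G'(f_2)=G(f_1)=0$. This is possible, with $b_2>0$, because the strictly convex functions $v^N$ and $v\log v$ have positive second divided differences.

The function $vG''(v)=N(N-1)v^{N-1}-b_2$ has one positive zero. By Rolle's theorem, the zeros of $G$ on $[0,\infty)$ counted with multiplicity are exactly $f_2,f_2,f_1$. Since $G\to+\infty$, we have $G\le0$ on $[0,f_1]$. Therefore

$$\sum_i\lambda_i^N\le kb_0+b_1-b_2H(\lambda)\le kb_0+b_1-b_2\varphi(a)=\Phi_N(a).$$

Equality forces every $\lambda_i$ to be $f_1$ or $f_2$. Since $\sum\lambda_i=1$, exactly one of them is $f_1$. ∎

# 3. The β-values of a Single Table

## 3.1 Overview

For one table $p$, the exponent in (8) is $H(q^\gamma\|p)$, where $q^\gamma$ is an I-projection of $p$ onto $A_\gamma$. For a convex set, the I-projection is unique and the factor $(N+1)^{kl}$ can be dropped [Csi84]. Although $A_\gamma$ is not convex, much the same is true when the dependence in $p$ is moderate. The *odds ratios* of a positive table are the numbers $p_{ij}p_{i'j'}/(p_{ij'}p_{i'j})$.

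**Theorem 4.** *Let $p$ be a positive $k\times l$ table whose odds ratios are at most $e^{4\theta}$, where $\theta>0$.*

*(a) If $\theta\le1$, the I-projection $q^\gamma$ is unique for every $\gamma\ge0$. This statement is false for every $\theta>1$.*

*(b) If $\theta<1$, there is a constant $C(\theta)$, independent of $p,k,l,N,\gamma$, such that*

$$\beta_N^p(\gamma)\le C(\theta)\,e^{-NH(q^\gamma\|p)} .$$

**Corollary 2.** *The I-projection of $p^\eta$ onto $A_\gamma$ is $p^\gamma$ for all $\gamma\in[0,\eta]$ if and only if*

$$\eta\le\tanh1-\log\cosh1\approx0.3278 .$$

Conjecture 1 of [BS15] asserts the "if" direction for $\eta<0.1109\ldots$

## 3.2 Uniqueness of the I-projection

For positive vectors $g,g'$, let $d(g,g')$ be the maximum of $\log(g/g')$ minus its minimum. Birkhoff's theorem [Bir57] says that a positive matrix with odds ratios at most $e^\Delta$ contracts $d$ by the factor $\tanh(\Delta/4)$.

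Assume $\theta\le1$. Fix $t>0$, and put $m=1+t$ and $m'=m/t$, so that $1/m+1/m'=1$. Let $q$ minimize $H(q\|p)+t\tau(q)$. Call the minimum $\Lambda$, and call the marginals of $q$ $\mu$ and $\nu$.

We have $\tau(q)=\min_{\mu',\nu'}H(q\|\mu'\otimes\nu')$. Minimizing over $q$ first shows that $(\mu,\nu)$ maximizes

$$\Sigma(\mu',\nu')=\sum_{i,j}p_{ij}^{1/m}(\mu'_i\nu'_j)^{1/m'},$$

that the maximum is $e^{-\Lambda/m}$, and that $q$ is proportional to the summands at $(\mu,\nu)$. Both $\mu$ and $\nu$ are positive, because $z^{1/m'}$ has infinite slope at $0$. With $L_{ij}=q_{ij}/(\mu_i\nu_j)$ we therefore have

$$p_{ij}=e^{-\Lambda}\mu_i\nu_jL_{ij}^m . \tag{10}$$

In particular, the odds ratios of $L$ are at most $e^{4\theta/m}$.

Define $(Lg)_i=\sum_jL_{ij}\nu_jg_j$ and $(L^*g)_j=\sum_iL_{ij}\mu_ig_i$. Both operators fix constants. Norms are taken with respect to $\mu$ for functions of $i$, and with respect to $\nu$ for functions of $j$.

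**Lemma 3.** *Let $v=1+t\theta^2/m^2$, so that $1<v<m'$. Every $g\ge0$ satisfies $\|Lg\|_m\le\|g\|_v$. If $\|g\|_1=1$, then*

$$\log\|Lg\|_m\le\theta^2\log\|g\|_{m'} .$$

*Proof.* Since $L>0$ and $v>1$, a maximizer of $\|Lg\|_m/\|g\|_v$ is positive. It satisfies $g^{v-1}\propto L^*\big((Lg)^t\big)$. Applying Birkhoff's theorem twice gives

$$(v-1)\,d(g,1)\le t\tanh^2(\theta/m)\,d(g,1).$$

Since $\tanh(\theta/m)<\theta/m$, the maximizer is constant, which proves the first claim. If $\|g\|_1=1$, Hölder's inequality gives $\log\|g\|_v\le m(1-1/v)\log\|g\|_{m'}$, and $m(1-1/v)\le\theta^2$. ∎

*Proof of Theorem 4(a) and Corollary 2.* Given $\mu',\nu'$, put $g=(\nu'/\nu)^{1/m'}$. By (10), Hölder's inequality and Lemma 3,

$$e^{\Lambda/m}\,\Sigma(\mu',\nu')\le\|Lg\|_m\le\|g\|_v\le\|g\|_{m'}=1 .$$

The last inequality is strict unless $\nu'=\nu$. Exchanging rows and columns shows that equality also requires $\mu'=\mu$. So the minimizer $q=q_t$ is unique.

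By compactness, $q_t$ is continuous in $t\ge0$, with $q_0=p$. Also $t\tau(q_t)\le H(p_A\otimes p_B\|p)$, so $\tau(q_t)\to0$ as $t\to\infty$. Hence every $\gamma\in(0,\tau(p))$ equals $\tau(q_t)$ for some $t>0$. For this $t$, every $q'\in A_\gamma$ satisfies

$$H(q'\|p)\ge\Lambda-t\gamma=H(q_t\|p), \tag{11}$$

with equality only at $q'=q_t$. The case $\gamma\ge\tau(p)$ is trivial.

For $\gamma=0$, an I-projection $\mu\otimes\nu$ satisfies $\mu_i\propto\exp\sum_j\nu_j\log p_{ij}$, and the symmetric relation for $\nu$. So each factor determines the other. For two distinct I-projections we would have

$$d(\mu,\mu')\le4\theta\max_{J\subseteq[l]}|\nu(J)-\nu'(J)|<d(\nu,\nu').$$

The strict inequality holds because the log-odds of $J$ under $\nu$ and $\nu'$ differ by at most $d(\nu,\nu')$, and the logistic function has slope below $\frac14$ except at one point. By symmetry $d(\nu,\nu')<d(\mu,\mu')$, a contradiction.

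Finally, write $p^\eta(x,y)=e^{\theta xy}/(4\cosh\theta)$ on $\{\pm1\}^2$. Its largest odds ratio is $e^{4\theta}$, and $\eta=\theta\tanh\theta-\log\cosh\theta$ increases with $\theta$. A unique I-projection must be invariant under $(x,y)\mapsto(-x,-y)$, so it has uniform marginals. Among such tables in $A_\gamma$, the closest to $p^\eta$ is $p^\gamma$. This proves the corollary for $\theta\le1$.

The product table with both means equal to $z$ has divergence $\log\cosh\theta+(1-\theta)z^2+O(z^4)$ from $p^\eta$. So for $\theta>1$ the uniform table is not an I-projection onto $A_0$, and the I-projection is not unique. ∎

## 3.3 Removing the Polynomial Factor

*Proof of Theorem 4(b).* The case $\gamma\ge\tau(p)$ is trivial, and the case $\gamma=0$ follows by letting $\gamma\downarrow0$. For the remaining $\gamma$, choose $t$ as in (11). By Markov's inequality it suffices to prove

$$e^{N\Lambda}\,\mathbb E_pe^{-tN\hat\tau}\le C(\theta).$$

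By (10), the left side is the mean of $L(x,y)^me^{-tN\hat\tau}$ over independent $x\sim\mu^{\otimes N}$ and $y\sim\nu^{\otimes N}$.

**Step 1: averaging over $y$.** Fix $x$, let $\hat\mu=r/N$, and put

$$\Psi(\hat\mu)=\max_{g\ge0,\ g\ne0}\ m\big[\langle\hat\mu,\log Lg\rangle-\log\|g\|_{m'}\big].$$

A maximizer $g$ is positive. Normalized by $\|g\|_{m'}=1$, it satisfies $\sum_i\hat\mu_iL_{ij}/(Lg)_i=g_j^{1/t}$. So for each $j$ the numbers $\hat\mu_iL_{ij}/\big((Lg)_i\,g_j^{1/t}\big)$ form a probability vector in $i$. The divergence of $(T_{ij}/c_j)_i$ from this vector is nonnegative, which gives

$$N\hat\tau\ge\sum_{i,j}T_{ij}\log\frac{L_{ij}}{(Lg)_i\,g_j^{1/t}} .$$

Hence

$$L(x,y)^me^{-tN\hat\tau}\le\prod_nL_{x_ny_n}\,g_{y_n}(Lg)_{x_n}^t .$$

The mean of the right side over $y$ is $\prod_n(Lg)_{x_n}^m=e^{N\Psi(\hat\mu)}$. By (2), it remains to show that every law $Q$ of $x$ satisfies

$$N\,\mathbb E_Q\Psi(\hat\mu)\le H(Q\|\mu^{\otimes N})+\log C(\theta). \tag{12}$$

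**Step 2: separating drift from noise.** Let $\bar\mu$ be the average over $n$ of the conditional law, under $Q$, of $x_n$ given $x_1,\dots,x_{n-1}$. Put $\zeta=\hat\mu-\bar\mu$. The chain rule and convexity give

$$N\,\mathbb E_QH(\bar\mu\|\mu)\le H(Q\|\mu^{\otimes N}). \tag{13}$$

Martingale differences are orthogonal, so every fixed function $F$ on $[k]$ satisfies

$$\mathbb E_Q\langle\zeta,F\rangle^2\le\|F\|_\infty^2/N . \tag{14}$$

Now let $g\ge0$ be arbitrary, normalized by $\|g\|_1=1$. Put $\nu'=g\nu$ and $D=H(\nu'\|\nu)$. Jensen's inequality gives $D\le m\log\|g\|_{m'}$. By (2) and Lemma 3,

$$m\langle\bar\mu,\log Lg\rangle\le H(\bar\mu\|\mu)+\theta^2m\log\|g\|_{m'} .$$

Consequently

$$\Psi(\hat\mu)\le H(\bar\mu\|\mu)+\max_g\big[\langle\zeta,m\log Lg\rangle-(1-\theta^2)D\big]. \tag{15}$$

**Step 3: bounding the noise uniformly in $g$.** Averaging the inequality $L_{ij}L_{i'j'}\le e^{4/m}L_{ij'}L_{i'j}$ over $i'\sim\mu$ and $j'\sim\nu$ gives $L_{ij}\le e^{4/m}$. In the same way $L_{ij}\ge e^{-4/m}$. So the numbers $V_{ij}=m(L_{ij}-1)$ satisfy $|V_{ij}|\le K:=e^4$ and $\sum_jV_{ij}\nu_j=0$. Put

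$$U_i=\sum_jV_{ij}\nu'_j=m\big((Lg)_i-1\big).$$

Pinsker's inequality gives $U_i^2\le2K^2D$.

Let $\varepsilon=(1-\theta^2)/(8K^2)$. Apply Weierstrass' approximation theorem to $(\log(1+z)-z)/z^2$. This gives coefficients $b_1,\dots,b_{n_0}$, depending only on $\theta$, such that

$$\Big|\log(1+z)-\sum_{n=1}^{n_0}b_nz^n\Big|\le\varepsilon z^2\qquad\text{for }e^{-4}\le1+z\le e^4 .$$

Substitute $z=U_i/m$. Since $m\ge1$ and $\sum_i|\zeta_i|\le2$, we obtain

$$\langle\zeta,m\log Lg\rangle\le\sum_n|b_n|\,|\langle\zeta,U^n\rangle|+\tfrac12(1-\theta^2)D . \tag{16}$$

The number $\langle\zeta,U^n\rangle$ is the mean under $\nu'^{\otimes n}$ of

$$W_n(j_1,\dots,j_n)=\sum_i\zeta_iV_{ij_1}\cdots V_{ij_n}.$$

The function $W_n$ does not depend on $g$, is bounded by $2K^n$, and has mean zero under $\nu^{\otimes n}$.

Choose $\varepsilon'>0$ with $\varepsilon'\sum_nn|b_n|=\frac12(1-\theta^2)$. Apply (2) to $\pm W_n/\varepsilon'$, and use $e^z\le1+z+z^2e^{|z|}$. This gives

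$$|\langle\zeta,U^n\rangle|\le\varepsilon'nD+C_n\,\mathbb E_{\nu^{\otimes n}}W_n^2,$$

where $C_n$ depends only on $n$ and $\theta$.

Insert this in (16). The terms involving $D$ cancel in (15), so the maximum there is at most $\sum_n|b_n|C_n\,\mathbb E_{\nu^{\otimes n}}W_n^2$. By (14), its mean under $Q$ is at most $N^{-1}\sum_n|b_n|C_nK^{2n}$. Together with (13), this proves (12). ∎

# 4. Discussion

## 4.1 Relation to previous literature

**A single table.** The Sanov bound of [BS15, §2.6] applies to $p^\eta$. It has prefactor $(N+1)^4$ and, at $\gamma=0$, exponent about $\eta/100$. Zuk, Margel and Domany [ZMD06] had earlier studied the underfitting of BIC through Sanov's theorem. Tomamichel and Hayashi [TH18] and Lapidoth and Pfister [LP18] found the error exponents for testing one known table against $\mathcal P_0$. The minimization in Section 3.2 is, up to scale, their Rényi mutual information of order $1/m$. At order $\frac12$ it equals $-\log\lambda_1$ [LP19]. So the exponent in Proposition 1(a) is known and cannot be improved; the finite-sample inequality is what is new. The bounds of [MJTNW18, Agr22] also improve on the method of types, but they concern empirical relative entropy and depend on the alphabet size.

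**The composite alternative.** Bhattacharyya et al. [BGPTV23] showed that the test based on $\hat\tau$ succeeds with $\tilde O(k^2/\eta)$ samples when $k=l$. Seyfried, Sen and Tomamichel [SST25] determined the sample complexity of the best test, at constant error probability, up to logarithmic factors. It is familiar from this literature that a logarithm can separate mutual information from squared Hellinger distance, so we do not claim the order of magnitude $\eta/\log(k/\eta)$ as new. Section 2.6 sharpens the smoothing and comparison argument used in [SST25]. Our contribution is the exact extremal table and the exact error. We do not improve the constant-error sample complexity for large alphabets.

The quantity $\min_{q\in\mathcal P_0}H(q\|p)$ is called tumula information in [SGB26]. For product $q$ we have $H(q\|p)\ge-2\log\sum\sqrt{q_{ij}p_{ij}}\ge-\log\lambda_1$. Lemmas 1 and 2 thus show that tumula information is at least $\Gamma_\eta$ on $\mathcal P_\eta$, with equality at $\operatorname{diag}f$.

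**Sources of the tools.** Matrix scaling was combined with van der Waerden's bound in [LSW00], and the combination is applied to contingency tables in [BLSY08]. The cycle computation (3)–(4) appears in work on the broken sample problem [BH05, JWX25]. Without its remainder, Lemma 1 is a case of Holevo's bound [Hol73], and our proof follows the variational method of [Kos86]. The extremality in Lemma 2 is known [HT01, SI16]. Birkhoff's theorem is used for operator norms in [GHT21]. The decomposition in Step 2 of Section 3.3 comes from the weak convergence approach to large deviations [DE97].

## 4.2 Directions for future research

The sample size required in Theorem 2 and the constant in Theorem 4(b) are not explicit, and numerical values would be useful. At fixed $\gamma>0$ we have found the composite exponent only to first order in $\eta$, and we do not claim that Fano tables attain it exactly. Finally, Corollary 1 needs no table of β-values and is valid against every edge of strength at least $\eta$, but its boost grows more slowly than the one based on $p^\eta$. How this trade affects structure search in practice remains to be tested.
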